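\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}[1]{\overline{#1}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\newtheorem{example}[prop]{Example}

\title{The Necessity of Single-Crossing: Majority Rule and Arrow's Theorem for Diverse Continuous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On finite sets of alternatives, the single-crossing property can be relaxed from lines to median graphs without creating majority cycles. We ask whether this freedom is available in economic models with several parameters. We study continuous preferences on a connected policy space that are \emph{diverse}: no two types of voter share a piece of an indifference surface. Monotonicity, convexity and smoothness are not assumed. We prove that a diverse domain has no Condorcet cycles if and only if its strict comparisons are single-crossing on a line. If the types form a connected and locally connected parameter space, the same condition is necessary and sufficient for the existence of an anonymous Arrovian social welfare function. If the parameter space is a connected manifold of dimension at least two, however small, then every Arrovian social welfare function is dictatorial. Social preferences need not be continuous. All three results fail without diversity.
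\end{abstract}

\section{Introduction}

Pairwise majority voting can cycle, and Arrow's theorem shows that other rules meet the same difficulty when all preferences are admitted. Positive results therefore rest on restrictions of the domain. When policies have several dimensions, the standard restriction in political economy is the single-crossing property [Mirrlees, 1971; Roberts, 1977; Grandmont, 1978; Gans and Smart, 1996]. It requires that voters can be placed on a line so that, for any two alternatives, the supporters of one stand to the left of the supporters of the other. The median voter then speaks for the majority [Rothstein, 1991]. The price is that voters may differ in only one respect.

Demange [2012] and Kung [2015] replaced the line by a median graph and by a tree, respectively. Clearwater, Puppe and Slinko [2015] pursued this idea, motivated by models in which preferences depend on several parameters. They proved that every median graph carries an intermediate profile and that such profiles give Condorcet domains. Conversely, every Condorcet domain that is closed under taking majority relations has the structure of a median graph [Puppe and Slinko, 2019]. On abstract finite sets there is thus a large supply of domains beyond the line. The construction, however, proceeds by cloning alternatives. It does not tell us whether any of these domains arises from the utility functions used in economic models.

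We answer this question for continuous preferences on a connected policy space under one assumption, \emph{diversity}. It says that no two types of voter share a piece of an indifference surface. Diversity holds for Euclidean preferences with distinct ideal points, for non-parallel linear preferences, and for the Cobb--Douglas and CES families. We make no assumption of monotonicity, convexity or differentiability, and no good has to play the role of money.

Our first result is a converse to the representative voter theorem: a diverse domain is a Condorcet domain only if it is single-crossing on a line (Theorem~\ref{thm:majority}). In particular, the only median graphs that carry a diverse intermediate profile are paths. We then show that abandoning majority rule does not help. If the types vary continuously over a connected and locally connected parameter space, a diverse domain admits an anonymous Arrovian social welfare function exactly when it is single-crossing (Theorem~\ref{thm:anonymous}). If the parameter space is a connected manifold of dimension at least two, every Arrovian social welfare function is dictatorial (Theorem~\ref{thm:dictator}). So for diverse preferences a second parameter, varying over any interval, already brings back Arrow's theorem. Diversity cannot be dropped: without it every finite median graph is realized by continuous preferences on a half-plane (Theorem~\ref{thm:sharp}).

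The closest work on majority rule is that of Kramer [1973] and McKelvey [1979]. For differentiable quasi-concave utilities, Kramer showed that the classical domain restrictions fail as soon as three gradients at a point are pairwise independent and none is a positive combination of the other two. This is a local obstruction. McKelvey used a diversity assumption of the same kind as ours and showed that the frontier of the set of alternatives reachable by majority votes lies in the indifference contour of one voter. The middle part of the proof of Lemma~\ref{lem:rep} is a version of his argument. What we add is a global description of the domains that avoid cycles.

Arrow's theorem is known to hold on many economic domains, beginning with Kalai, Muller and Satterthwaite [1979]; see the survey by Le Breton and Weymark [2011]. Redekop [1991; 1993] showed that domains which escape it are topologically small, and he proved impossibility theorems for parametric domains. His work is the nearest precursor of Theorem~\ref{thm:dictator}. Dasgupta and Maskin [2008] proved that, in a large population, majority rule is transitive on every domain on which some anonymous and neutral Arrovian rule is. Theorem~\ref{thm:anonymous} reaches such a conclusion for diverse connected domains without neutrality and for each fixed number of voters, and it identifies the domains.

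\section{Preliminaries}

\subsection{Preferences and domains}

The set of alternatives $X$ is a connected, locally connected, separable and completely metrizable space with more than one point. Open or closed convex subsets of $\R^d$ are the main examples. A \emph{region} is a nonempty connected open subset of $X$. Baire's theorem holds in $X$ and in every locally closed subset of $X$.

A \emph{domain} is a set $T$ of at least two \emph{types}, each with a continuous utility function $u_t\colon X\to\R$. We write $x\succ_t y$ if $u_t(x)>u_t(y)$, and we put
\[
T_{xy}=\{t\in T\mid x\succ_t y\}.
\]
We say that the order $xyz$ \emph{occurs} if $x\succ_t y\succ_t z$ for some $t\in T$. Types $s$ and $t$ \emph{disagree} on a pair if one lies in $T_{xy}$ and the other in $T_{yx}$. The pair is \emph{contested} if some two types disagree on it.

\begin{definition}
Alternatives $x,y,z$ form a \emph{Condorcet triple} if the orders $xyz$, $yzx$ and $zxy$ all occur. A domain without Condorcet triples is a \emph{Condorcet domain}.
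\end{definition}

The absence of Condorcet triples is necessary for majority voting never to cycle. For linear orders it is also sufficient [Sen, 1966].

\begin{definition}
A type $q$ is \emph{between} types $p$ and $r$ if there are no $x,y$ with $p,r\in T_{xy}$ and $q\in T_{yx}$. A domain is \emph{single-crossing} if it has a linear order $<$ such that $q$ is between $p$ and $r$ whenever $p<q<r$.
\end{definition}

Equivalently, for each pair, either all of $T_{xy}$ precedes all of $T_{yx}$ or the reverse holds. The definition concerns strict comparisons only and puts no condition on indifferent types. With an odd number of voters from such a domain, the median voter agrees with the majority on every pair on which nobody is indifferent.

A connected graph is a \emph{median graph} if for any three vertices exactly one vertex, their \emph{median}, lies on a shortest path between each two of them. A domain whose types are the vertices of a graph is \emph{intermediate} on that graph if each set $T_{xy}$ contains all shortest paths between its members.

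\subsection{Diversity and walls}

A closed set $K\subseteq X$ is \emph{thin} if $W\setminus K$ is a region for every region $W$. Thin sets are nowhere dense, and a finite union of thin sets is thin.

\begin{definition}
A domain is \emph{diverse} if the set $\{x\in X\mid u_s(x)=a,\ u_t(x)=b\}$ is thin for all distinct $s,t\in T$ and all $a,b\in\R$.
\end{definition}

A connected $d$-manifold cannot be disconnected by a subset of dimension at most $d-2$ [Hurewicz and Wallman, 1941, Chapter~IV]. Let $X\subseteq\R^d$, $d\ge2$, be an open or closed convex set with nonempty interior. It follows that a domain on $X$ is diverse whenever indifference sets of distinct types meet in dimension at most $d-2$.

\begin{example}\label{ex:families}
The following domains are diverse for $d\ge 2$.

{\bf (a) Euclidean preferences.} Here $u_t(x)=-\|x-t\|$, and $T$ is any set of ideal points. Two spheres with different centres meet in dimension at most $d-2$.

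{\bf (b) Linear preferences.} Here $u_t(x)=t\cdot x$, and $T$ is any set of pairwise linearly independent vectors. This covers expected utility and, after taking logarithms, Cobb--Douglas preferences.

{\bf (c) CES preferences.} On the open positive orthant let $u_t(x)=(\sum_k a_kx_k^{\rho})^{1/\rho}$, where $t=(a,\rho)$, the weights $a_k$ are positive with sum $1$, and $0<\rho<1$. Indifference surfaces are connected analytic hypersurfaces meeting each ray once. Hence two of them coincide or meet in dimension at most $d-2$. By homogeneity, a single surface determines $t$.
\end{example}

Let $W$ be a region, and let $A$ and $B$ be disjoint nonempty open subsets of $W$ whose union is dense in $W$. We call $W\cap\cl A\cap\cl B$ the \emph{wall} between $A$ and $B$.

\begin{lemma}\label{lem:walls}
Let $T$ be a diverse domain.
\begin{enumerate}
\item[(i)] Every wall is nonempty, and its intersection with a thin set is nowhere dense in the wall.
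\item[(ii)] Every level set of every $u_t$ is nowhere dense in $X$.
\item[(iii)] Suppose that $u_t-a$ takes both signs on a region $W$. Then there is a wall between $W\cap\{u_t>a\}$ and $W\cap\{u_t<a\}$, called a \emph{wall of $t$}. For $s\ne t$, every level set of $u_s$ meets it in a relatively nowhere dense set.
\item[(iv)] In the situation of (iii), for every $s\ne t$ and $b\in\R$ there is $y\in W$ with $(u_t(y)-a)(u_s(y)-b)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sets $\cl A$ and $\cl B$ cover the connected set $W$, so they meet in $W$. Suppose that a region $V\subseteq W$ meets the wall and that the part of the wall in $V$ lies in a thin set $K$. Then $V\setminus K$ meets both $A$ and $B$, and it is covered by $\cl A$ and $\cl B$, which are disjoint on it. This contradicts its connectedness.

(ii) Suppose that $u_t$ is constant on a region $W$, and let $s\neq t$. Every level set of $u_s$ in $W$ then lies in a thin set, so it is nowhere dense. Choose $b$ strictly between two values of $u_s$ on $W$. The wall between $W\cap\{u_s>b\}$ and $W\cap\{u_s<b\}$ lies in a thin set, contrary to (i).

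(iii) The wall exists by (ii). As $u_t=a$ on it, the claim follows from diversity and (i).

(iv) By (iii) there is a point of the wall with $u_s\ne b$. Every neighbourhood of this point contains points where $u_t-a$ has either sign.
\end{proof}

Part (iv), with $a=u_t(x)$ a non-extreme value and $b=u_s(x)$, shows that any two distinct types disagree on some pair. We shall often \emph{perturb} alternatives. Finitely many strict preferences survive any sufficiently small move. By (ii) and Baire's theorem, the move can be chosen so that none of countably many given types is indifferent between the moved point and any of finitely many given points.

\section{Diverse Condorcet domains}

\begin{theorem}\label{thm:majority}
A diverse domain is a Condorcet domain if and only if it is single-crossing.
\end{theorem}

The main step is the following lemma, which we shall use again in Section~\ref{sec:arrow}. Given a finite set $S$ of types, call a pair of alternatives \emph{clear} if no type in $S$ is indifferent on it.

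\begin{lemma}\label{lem:rep}
Let $S$ consist of two or three types from a diverse domain. Let $M$ be a relation on $X$ that consists of clear pairs and is open in $X\times X$. Suppose that
\begin{enumerate}
\item[(a)] for each clear pair exactly one of $xMy$ and $yMx$ holds;
\item[(b)] $M$ has no cycle of length three;
\item[(c)] $xMy$ whenever the pair is clear and two types in $S$ prefer $x$ to $y$.
\end{enumerate}
Then there is $i\in S$ such that, on clear pairs, $xMy$ if and only if $x\succ_i y$.
\end{lemma}

\begin{proof}
We first construct a continuous utility function for $M$. By Lemma~\ref{lem:walls}(ii) we can choose, point by point, a countable dense set $X_0$ in which any two distinct points form a clear pair. By (a) and (b), $M$ orders $X_0$ linearly.

This order is dense. Suppose that $aMb$ with no point of $X_0$ in between. Let $C$ be the closure of the set of points of $X_0$ at or above $a$, and let $C'$ be the closure of the set of those at or below $b$. These sets cover $X$. As $M$ is open, a point $z\in C\cap C'$ is $M$-related to neither $a$ nor $b$. So one type is indifferent between $z$ and $a$, and one is indifferent between $z$ and $b$. These types differ, because the pair $a,b$ is clear. Hence $C\cap C'$ lies in the thin set
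\[
K=\bigcup_{i\ne j}\{u_i=u_i(a),\ u_j=u_j(b)\},
\]
which contains neither $a$ nor $b$. Then $C$ and $C'$ disconnect $X\setminus K$, a contradiction.

By Cantor's theorem on countable dense orders, there is a map $r\colon X_0\to[0,1]$ with dense image such that $aMb$ if and only if $r(a)>r(b)$. With $a$ ranging over $X_0$, put
\[
w(x)=\sup\{r(a)\mid xMa\},\qquad w'(x)=\inf\{r(a)\mid aMx\},
\]
where $\sup\emptyset=0$ and $\inf\emptyset=1$. By (b) we have $w\le w'$. At most three points of $X_0$ fail to form a clear pair with a given $x$, so $w=w'$. Since $M$ is open, $w$ is lower and $w'$ is upper semicontinuous. Thus $w$ is continuous, and it equals $r$ on $X_0$. Approximation by points of $X_0$ gives
\begin{equation}\label{eq:w}
xMy\ \Longrightarrow\ w(x)\ge w(y).
\end{equation}
As $w$ is injective on $X_0$, its level sets are nowhere dense. For $0<c<1$ let $F_c$ be the wall between $\{w>c\}$ and $\{w<c\}$. A region meets $F_c$ whenever $w-c$ takes both signs on it. Consequently the union of these walls is dense in $X$, and
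\begin{equation}\label{eq:move}
\text{a region that meets $F_{c_0}$ meets $F_c$ for all $c$ close to $c_0$.}
\end{equation}

Next we show that each $F_c$ lies in a level set of one type. No pair of points of $F_c$ is clear. Indeed, if $zMz'$, we could move $z$ into $\{w<c\}$ and $z'$ into $\{w>c\}$, contradicting \eqref{eq:w}. Fix $z_0\in F_c$, and suppose that for each $i\in S$ there is $z_i\in F_c$ with $u_i(z_i)\ne u_i(z_0)$. Any $z\in F_c$ satisfies $u_i(z)=u_i(z_0)$ for some $i$. It also satisfies $u_j(z)=u_j(z_i)$ for some $j$, and necessarily $j\ne i$. So $F_c$ lies in a finite union of thin sets, contrary to Lemma~\ref{lem:walls}(i). Therefore some type $i(c)$ has constant utility $\varphi(c)$ on $F_c$. By the same lemma this type is unique.

Finally we compare different levels. Fix $c_0$ and a type $j\ne i(c_0)$. As $u_j$ is not constant on $F_{c_0}$, there are regions $V$ and $V'$ meeting $F_{c_0}$ such that $j$ prefers every point of $V$ to every point of $V'$. By \eqref{eq:move}, for all $c,c'$ close to $c_0$ there are points $v\in V\cap F_c$ and $v'\in V'\cap F_{c'}$. Taking $c=c'$ shows that $i(c)\ne j$. Hence $i(c)$ is locally constant, and so equals a fixed type $i$ throughout $(0,1)$.

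Now take $c<c'$. If $\varphi(c)>\varphi(c')$, then both $i$ and $j$ prefer $v$ to $v'$, while $w(v)<w(v')$. After a perturbation that makes the pair clear, this contradicts (c) and \eqref{eq:w}. So $\varphi$ is nondecreasing near every point, and hence on $(0,1)$.

Suppose that $x\succ_i y$ and $yMx$. By density we may assume $x\in F_c$ and $y\in F_{c'}$. Then $\varphi(c)>\varphi(c')$, so $c>c'$, which contradicts \eqref{eq:w}. The lemma now follows from (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:majority}]
Each of the three types in a Condorcet triple is outvoted by the other two on some pair, so none of them is between the other two. Hence a single-crossing domain is a Condorcet domain.

Conversely, let $T$ be a diverse Condorcet domain. Given three types, let $M$ be their majority relation on clear pairs. A cycle of length three in $M$ would be a Condorcet triple, so Lemma~\ref{lem:rep} applies. One of the three types is therefore never outvoted on a clear pair. By perturbation it is between the other two.

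Let $S\subseteq T$ be finite. Each clear pair $(x,y)$ gives a sign vector $(\operatorname{sign}(u_t(x)-u_t(y)))_{t\in S}$. Let $d(s,t)$ be the number of distinct such vectors whose entries at $s$ and $t$ differ. This is a metric on $S$, and $d(p,q)+d(q,r)=d(p,r)$ exactly when $q$ is between $p$ and $r$. We use a theorem of Menger [1928]; see also Richmond and Richmond [1997]. It states that a metric space in which one of any three points lies between the other two embeds isometrically in $\R$, unless it consists of four points, each lying between two others. (Puppe and Slinko [2019] prove the corresponding statement for domains of linear orders.)

In the exceptional case no type is ever alone against the other three. So on every clear pair an even number of the four types prefer each alternative. Take $p\in S$ and $x$ with $u_p(x)$ non-extreme. On the wall of $p$ at the level $u_p(x)$ there is a point $y$ that none of the other three types regards as indifferent to $x$. Near $y$ the verdict of $p$ takes both signs while the other verdicts stay fixed, a contradiction.

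Thus $S$ embeds in $\R$ and is single-crossing in the induced order. The linear orders on $T$ form a compact subset of $\{0,1\}^{T\times T}$, and each finite $S$ imposes a closed condition on them. Any finitely many of these conditions can be met, so $T$ is single-crossing.
\end{proof}

\begin{cor}\label{cor:path}
If a diverse domain is intermediate on a finite median graph $G$, then $G$ is a path.
\end{cor}

\begin{proof}
The median of three vertices shares every strict preference held by two of them. Its preference is transitive, so there is no Condorcet triple, and the domain is single-crossing with respect to some order $<$. Let $p<q<r$. Both $q$ and the median of $p,q,r$ follow the majority of $p,q,r$ on a dense set of pairs. They never disagree, so they are the same type. Thus $q$ lies on a shortest path from $p$ to $r$, and $p$ and $r$ are not adjacent. Only consecutive vertices can be adjacent, so $G$ is a path.
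\end{proof}

Without diversity the situation is entirely different. The next construction is a continuous counterpart of the Condorcet domains obtained from pseudoline arrangements and rhombus tilings [Galambos and Reiner, 2008; Danilov et al., 2012].

\begin{theorem}\label{thm:sharp}
For every finite median graph $G$ with at least two vertices, there is a domain of pairwise distinct continuous preferences on $X=(0,\infty)\times\R$ that is intermediate on $G$.
\end{theorem}

\begin{proof}
Let $\beta(c)=\max\{0,\min\{c,1-c\}\}$, and for $v\in[0,1]^k$ put
\[
g_v(c)=c+\sum_{j=1}^k v_j\,\beta(c-j).
\]
This function is continuous and nondecreasing. Let $u_v(x)$ be the unique solution $c$ of $c+g_v(c)x_1=x_2$. It is continuous in $(v,x)$, and the indifference curves are straight lines.

If $x_1=y_1$, all types prefer the point with the larger second coordinate. If $x_1<y_1$, let the line through $x$ and $y$ have intercept $c$ and slope $m$. We claim that
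\begin{equation}\label{eq:sign}
\operatorname{sign}(u_v(y)-u_v(x))=\operatorname{sign}(m-g_v(c)).
\end{equation}
If $g_v(c)=m$, both points have utility $c$. If $g_v(c)<m$, then $u_v(x)>c$. The indifference line through $x$ then has intercept above $c$, hence slope below $m$, so it passes below $y$. The remaining case is symmetric.

By \eqref{eq:sign}, distinct $v$ give distinct preferences, and the verdict on each pair is a monotone function of a single coordinate of $v$. Every finite median graph embeds isometrically in a cube $\{0,1\}^k$ [Mulder, 1978]. Give each vertex the preference of its image. Then each $T_{xy}$ is empty, or is all of $G$, or consists of the vertices with a given value of one coordinate. A shortest path changes each coordinate at most once, so the domain is intermediate on $G$.
\end{proof}

\section{Arrovian aggregation}\label{sec:arrow}

We call a domain \emph{connected} if $T$ is a connected, locally connected, separable metric space and $u_t(x)$ is continuous in $(t,x)$.

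Let $N=\{1,\ldots,n\}$, $n\ge2$, be the set of voters. A \emph{social welfare function} assigns to every profile in $T^n$ a complete and transitive relation on $X$, which need not be continuous. It is \emph{Arrovian} if it satisfies two conditions.
\begin{itemize}
\item \emph{Weak Pareto:} if all voters strictly prefer $x$ to $y$, so does society.
\item \emph{Independence:} the social ranking of $x$ and $y$ depends only on the voters' rankings of $x$ and $y$.
\end{itemize}
It is \emph{anonymous} if it is invariant under permutations of the voters. It is \emph{dictatorial} if society always follows the strict preferences of one fixed voter.

\begin{theorem}\label{thm:anonymous}
For a diverse connected domain the following conditions are equivalent:
\begin{enumerate}
\item[(i)] it is single-crossing;
\item[(ii)] it is a Condorcet domain;
\item[(iii)] it admits an anonymous Arrovian social welfare function for every $n\ge2$;
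\item[(iv)] it admits an anonymous Arrovian social welfare function for some $n\ge2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:dictator}
Let $T$ be a diverse connected domain in which the types $p$ with $T\setminus\{p\}$ connected are dense. Then every Arrovian social welfare function on $T$ is dictatorial. In particular, this holds for a diverse connected domain whose parameter space is a manifold or a convex set of dimension at least two, or a circle.
\end{theorem}

\subsection{Forced pairs}

Fix an Arrovian social welfare function. For a contested pair $(x,y)$ and $S\subseteq N$, consider profiles in which the members of $S$ strictly prefer $x$ and all others strictly prefer $y$. Let $\sigma_S(x,y)$ be $1$, $0$ or $-1$ according as society then prefers $x$, is indifferent, or prefers $y$. This is well defined by independence, and
\[
\sigma_S(x,y)=-\sigma_{N\setminus S}(y,x).
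\]
Voter $i$ \emph{dictates} the pair if $\sigma_S(x,y)=\sigma_S(y,x)=1$ whenever $i\in S$. In that case $i$ is the only voter with $\sigma_{\{i\}}(x,y)=1$. So a pair has at most one dictator, and under an anonymous rule it has none.

Write $ab\to cd$ if, for every $S$, $\sigma_S(a,b)\ge0$ implies $\sigma_S(c,d)=1$. We use the classical contagion argument [Arrow, 1963; Kalai and Muller, 1977]:
\begin{equation}\label{eq:contagion}
\text{if $abc$ and $bca$ occur, then $ab\to ac$ and $ca\to ba$.}
\end{equation}
To see this, give one of the two orders to $S$ and the other to $N\setminus S$. Society prefers $b$ to $c$ by weak Pareto, and transitivity gives the claim.

\begin{definition}
A pair $(x,y)$ is \emph{forced} if there are alternatives $z_1,z_2$ such that the orders $xz_1y$ and $yz_2x$ occur, and for each $z\in\{z_1,z_2\}$ the orders $zxy$, $zyx$, $xyz$ and $yxz$ occur.
\end{definition}

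The forced pairs form an open symmetric subset of $X\times X$, which depends only on the domain.

\begin{lemma}\label{lem:forced}
Every forced pair has a dictator, and this dictator is a locally constant function of the pair.
\end{lemma}

\begin{proof}
Put $z=z_1$. Apply \eqref{eq:contagion} to the pairs of orders $(xzy,zyx)$, $(zxy,xyz)$ and $(yxz,xzy)$. We obtain
\[
yx\to zx\to zy\to xy\qquad\text{and}\qquad yx\to yz\to xz\to xy.
\]
Interchanging $x$ and $y$ and using $z_2$ gives a chain from $xy$ back to $yx$. So for each $S$ the value of $\sigma_S$ is the same on all six ordered pairs from $\{x,y,z\}$, and it is nonzero.

Let $\mathcal W$ be the family of sets $S$ for which this value is $1$. It contains exactly one of $S$ and $N\setminus S$, and it does not contain $\emptyset$. Given $S,S'\in\mathcal W$, assign the order $zyx$ to $S\cap S'$, the order $xzy$ to $S\setminus S'$, the order $yxz$ to $S'\setminus S$, and $xyz$ to all other voters. The supporters of $z$ against $y$ form $S$, and the supporters of $y$ against $x$ form $S'$. Society therefore prefers $z$ to $x$, a preference held exactly by $S\cap S'$. Hence $\mathcal W$ is closed under intersection.

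If $\mathcal W$ contained no singleton, it would contain all sets $N\setminus\{i\}$ and thus $\emptyset$. So $\{i\}\in\mathcal W$ for some $i$. Then no member of $\mathcal W$ misses $i$, so every set containing $i$ belongs to $\mathcal W$. Thus $i$ dictates all three pairs from $\{x,y,z\}$.

The same $z_1,z_2$ serve for all $(x',y')$ in a product neighbourhood of $(x,y)$. The dictator of $(x',y')$ is that of $(z_1,x')$, so it does not depend on $y'$. It is also that of $(z_1,y')$, so it does not depend on $x'$.
\end{proof}

The next lemma produces forced pairs. It applies when one type $p$ fails to separate, in the parameter space, two types that disagree on a pair on which $p$ is indifferent.

\begin{lemma}\label{lem:key}
Let $T$ be a diverse connected domain, $x\in X$, and $W$ a region. Suppose that $u_p-u_p(x)$ takes both signs on $W$. Suppose also that a connected open set $Q\subseteq T\setminus\{p\}$ contains types $s,t$ with $x\succ_s y$ and $y\succ_t x$ for all $y\in W$. Then $(x,y)$ is forced for some $y\in W$.
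\end{lemma}

\begin{proof}
Let $\Pi$ be the wall of $p$ in $W$ at the level $u_p(x)$, and let $Q_0$ be a countable dense subset of $Q$. By Lemma~\ref{lem:walls}(iii) and Baire's theorem, there is $y\in\Pi$ such that
\begin{itemize}
\item no type in $Q_0$ is indifferent between $x$ and $y$;
\item $y$ neither maximizes $u_s$ on $\Pi$ nor minimizes $u_t$ on $\Pi$.
\end{itemize}
The closures of $T_{xy}$ and $T_{yx}$ cover $Q$, and both meet it. Hence some $q\in Q$ lies in both closures. Thus $p$ and $q$ are distinct types, both indifferent between $x$ and $y$.

The sets $\Pi\cap\{u_s>u_s(y)\}$ and $\Pi\cap\{u_t<u_t(y)\}$ are nonempty and open in $\Pi$. By Lemma~\ref{lem:walls}(iii) they contain points $z_1$ and $z_2$, respectively, at which $u_q\neq u_q(x)$. Since these points lie in $W$,
\begin{equation}\label{eq:middle}
x\succ_s z_1\succ_s y\qquad\text{and}\qquad y\succ_t z_2\succ_t x .
\end{equation}
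As $z_k$ lies on the wall of $p$, we can move it slightly to whichever side of the wall we choose, keeping \eqref{eq:middle} and the verdict of $q$. We may therefore assume, for $k=1,2$, that one of $p,q$ ranks $z_k$ strictly above both $x$ and $y$, while the other ranks it strictly below both.

Choose $q_1\in T_{xy}$ and $q_2\in T_{yx}$ so close to $q$ that they share its verdicts on $z_1$ and $z_2$ against $x$ and $y$. As $T$ has no isolated points, we can likewise choose $p'\ne p$ sharing the verdicts of $p$. All these strict preferences persist when $y$ is replaced by any point of a small region $V$ with $y\in V\subseteq W$. Since $y\in\Pi$, the function $u_p-u_p(x)$ takes both signs on $V$. By Lemma~\ref{lem:walls}(iv) there is $y'\in V$ such that $p$ and $p'$ disagree on $(x,y')$.

For each $k$, the types $p,p',q_1,q_2$ now supply the four orders of $x,y',z_k$ in which $z_k$ is first or last. The types $s$ and $t$ supply $xz_1y'$ and $y'z_2x$. So $(x,y')$ is forced.
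\end{proof}

\subsection{Anonymous rules}

\begin{proof}[Proof of Theorem~\ref{thm:anonymous}]
Conditions (i) and (ii) are equivalent by Theorem~\ref{thm:majority}, and (iii) implies (iv).

(i) $\Rightarrow$ (iii). Sort the reported types as $t_1\le\cdots\le t_n$, and rank alternatives lexicographically by $(u_{t_1},\ldots,u_{t_n})$. This relation is complete and transitive, and the rule is anonymous and weakly Paretian. If all voters are indifferent between $x$ and $y$, so is society. If strict preferences are reported in only one direction, society follows them. If both directions are reported, society follows whichever of $T_{xy}$ and $T_{yx}$ comes first in $T$, and this does not depend on the profile. So independence holds.

(iv) $\Rightarrow$ (ii). Suppose that there is a Condorcet triple. By Lemma~\ref{lem:forced} it suffices to find a forced pair. Fix a countable dense set $T_0\subseteq T$, and call a pair \emph{generic} if no type in $T_0$ is indifferent on it. For a generic contested pair $(x,y)$, the closures of $T_{xy}$ and $T_{yx}$ cover $T$ and hence meet. We call the types in their intersection \emph{pivotal} for the pair.

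We claim that some generic contested pair has two pivotal types. Let $s_1,s_2,s_3$ have the orders $xyz$, $yzx$, $zxy$, and perturb $y$ so that $(x,y)$ is generic. Put $C=\cl{T_{xy}}$ and $C'=\cl{T_{yx}}$. We may assume that $C\cap C'=\{p\}$. Perturb $z$ so that $(x,z)$ and $(y,z)$ are generic and $u_p(z)\ne u_p(x)=u_p(y)$.

If $p$ ranks $z$ above $x$ and $y$, put $D=\cl{T_{yz}}$ and $D'=\cl{T_{zy}}$. Otherwise put $D=\cl{T_{zx}}$ and $D'=\cl{T_{xz}}$. In either case $p\notin D$, and $D$ meets both $C$ and $C'$: it contains $s_1,s_2$ in the first case and $s_3,s_2$ in the second. If $C\cap D\cap D'$ were empty, we would have
\[
C\cap D=T\setminus(C'\cup D').
\]
This set would be open, closed, nonempty and different from $T$, which is impossible. So $C$ meets $D\cap D'$, and by the same argument so does $C'$. The two types obtained are distinct, because $C\cap C'=\{p\}$ and $p\notin D$. This proves the claim.

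Now let $(x,y)$ have two pivotal types, and choose disjoint connected open neighbourhoods $P$ and $Q$ of them. Each contains a type from $T_{xy}$ and a type from $T_{yx}$. Let $W$ be a region around $y$ on which these four types keep their verdicts against $x$. Consider the types $p\in P$ for which $u_p-u_p(x)$ is positive somewhere on $W$, and those for which it is negative somewhere on $W$. These two sets are open and nonempty, and they cover $P$ by Lemma~\ref{lem:walls}(ii). So some $p\in P$ lies in both, and Lemma~\ref{lem:key} gives a forced pair.
\end{proof}

The proof shows more than the failure of anonymity. If a diverse connected domain is not single-crossing, there is a nonempty open set of contested pairs, each of which has a dictator under every Arrovian rule.

\subsection{Domains with several parameters}

\begin{proof}[Proof of Theorem~\ref{thm:dictator}]
\emph{Step 1: for every $x$, the points $y$ with $(x,y)$ forced are dense among those with $(x,y)$ contested.}
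Let $s\in T_{xy}$ and $t\in T_{yx}$, and let $W$ be any small region around $y$ on which $s$ and $t$ keep their verdicts against $x$. As at the end of the previous proof, the types $p$ for which $u_p-u_p(x)$ takes both signs on $W$ form a nonempty open subset of $T$. It contains neither $s$ nor $t$. Choose $p$ in it with $Q=T\setminus\{p\}$ connected, and apply Lemma~\ref{lem:key}.

\smallskip
For distinct types $s,t$, let $\Delta(s,t)$ be the nonempty open set of pairs $(x,y)$ with $x\succ_s y$ and $y\succ_t x$.

\smallskip
\emph{Step 2: if $W,W'$ are regions with $W\times W'\subseteq\Delta(s,t)$, then all forced pairs in $W\times W'$ have the same dictator.}
Fix $x\in W$. Colour each $y\in W'$ for which $(x,y)$ is forced by the dictator of that pair. The colour classes are open, and their union is dense in $W'$. Suppose that both $s$ and $t$ prefer a coloured point $y$ to a coloured point $y'$. Then $xyy'$ and $yy'x$ occur, so $xy\to xy'$ by \eqref{eq:contagion}. Hence $y$ and $y'$ have the same colour.

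Assume that there are at least two colours, and let $F$ be the wall between one class and the union of the others. If $y_0\in F$, then no $y\in W'$ is strictly better than $y_0$ for both types, or strictly worse for both. Otherwise we could move $y$ to a coloured point and $y_0$ to a point of a different colour.

The points at which both $u_s$ and $u_t$ attain an extreme value over $W'$ lie in at most four thin sets. By Lemma~\ref{lem:walls}(i) we can choose $y_0\in F$ outside them. Say $u_s-u_s(y_0)$ takes both signs on $W'$; the case of $u_t$ is the same. We have $u_t\le u_t(y_0)$ where this function is positive, and $u_t\ge u_t(y_0)$ where it is negative. So $u_t$ is constant on a wall of $s$, contrary to Lemma~\ref{lem:walls}(iii).

Thus the dictator does not depend on $y$ when $x$ is fixed. By symmetry it does not depend on $x$ when $y$ is fixed. Given forced pairs $(x,y)$ and $(x',y')$ in $W\times W'$, Step~1 provides $y''\in W'$ with both $(x,y'')$ and $(x',y'')$ forced. All four pairs then have the same dictator.

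\smallskip
\emph{Step 3: all forced pairs in $\Delta(s,t)$ have the same dictator.}
Label each pair in $\Delta(s,t)$ by the common dictator of the forced pairs near it. By Steps 1 and 2 the label is well defined and locally constant. Let $i$ be a label that is used. Define a relation $M$ on the pairs that are clear for $\{s,t\}$ as follows. Where $s$ and $t$ agree, $M$ follows them. For $(x,y)\in\Delta(s,t)$, put $xMy$ if the label is $i$, and $yMx$ otherwise. Then $M$ is open and satisfies (a) and (c) of Lemma~\ref{lem:rep}.

Consider the profile in which voter $i$ has type $s$ and all others have type $t$. Society agrees with $M$ on every clear pair that is unanimous or forced. By Step~1, a cycle of length three in $M$ could be perturbed into one consisting of such pairs, which would be a social cycle. So (b) holds too, and by Lemma~\ref{lem:rep} the relation $M$ follows $s$ everywhere or follows $t$ everywhere. As the label $i$ is used, it follows $s$. Hence every label is $i$.

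\smallskip
\emph{Step 4: all forced pairs have the same dictator.}
Denote the dictator found in Step~3 by $\delta(s,t)=\delta(t,s)$. Let $r$ be a third type, and choose a forced pair in $\Delta(s,t)$ on which $r$ is not indifferent. There $r$ disagrees with $s$ or with $t$, so $\delta(s,t)$ equals $\delta(r,s)$ or $\delta(r,t)$. By symmetry each of these three values equals another of them, so all three are equal. It follows that $\delta$ is constant, say equal to $i$. Every forced pair is contested, so $i$ dictates it.

\smallskip
\emph{Step 5: voter $i$ is a dictator.}
Take any profile in which $i$ strictly prefers $x$ to $y$. The alternatives that $i$ ranks strictly between them form a nonempty open set. For $a\in\{x,y\}$, consider the points $z$ such that no voter is indifferent between $a$ and $z$, and the pair $(a,z)$ is unanimous or forced. By Lemma~\ref{lem:walls}(ii) and Step~1, they form an open dense set. Choose $z$ in all three sets. Society follows $i$ on $(x,z)$ and on $(z,y)$, so it strictly prefers $x$ to $y$.
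\end{proof}

Let us apply the two theorems.

\begin{example}
{\bf (a) Spatial voting.} Let voters have Euclidean preferences on $\R^d$, $d\geq2$, with ideal points in a connected, locally connected set $T$. Such a domain is single-crossing exactly when $T$ is collinear. So an anonymous Arrovian rule exists exactly in that case. If $T$ is a disc or a circle of any radius, every Arrovian rule is dictatorial.

{\bf (b) Two goods.} Cobb--Douglas preferences over two goods are single-crossing and admit anonymous rules. For CES preferences with $(a_1,\rho)$ in any open rectangle, every Arrovian rule is dictatorial.

{\bf (c) Discounting.} Let $u_t(x)=x_1+tx_2+t^2x_3$ on $\R^3$, with $t$ in a nondegenerate interval. Any three of the vectors $(1,t,t^2)$ are linearly independent, so no type is between two others. Although there is only one parameter, no anonymous Arrovian rule exists. Compare the impossibility results of Jackson and Yariv [2015] for voting over consumption streams.
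\end{example}

Theorem~\ref{thm:dictator} passes to any larger domain, diverse or not, whose utilities have nowhere dense level sets and which has no additional contested pairs. Indeed, by independence the dictator of the smaller domain still dictates its forced pairs, and Step~5 applies unchanged. Starting from the CES family, we recover the impossibility for continuous, strictly increasing, convex preferences on the open positive orthant, which goes back to Kalai, Muller and Satterthwaite [1979].

Some assumption on the domain is needed, however many parameters there are.

\begin{example}
Take $T=[0,1]^k$, $k\ge2$, with the utilities $u_v$ from the proof of Theorem~\ref{thm:sharp}. This domain is connected but not diverse. It is not single-crossing, since each coordinate splits the types on some pair. For odd $n$, let society adopt the coordinatewise median of the reported types. By \eqref{eq:sign}, the social verdict on each pair is the median of the voters' verdicts. So $T$ is a Condorcet domain, and this rule is anonymous and Arrovian. Thus Theorems~\ref{thm:majority}, \ref{thm:anonymous} and~\ref{thm:dictator} all fail if diversity is omitted.
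\end{example}

\section{Conclusion}

For diverse continuous preferences on a connected policy space, the classical single-crossing property is necessary as well as sufficient for the absence of Condorcet cycles. Trees, grids and other median graphs can appear only when some types share pieces of indifference surfaces. On diverse connected domains, single-crossing is also the exact condition for anonymous Arrovian aggregation, and two parameters force a dictator.

Two questions remain. For a diverse one-parameter domain that is not single-crossing, we obtain dictators on an open set of pairs, but we do not determine when there must be a single global dictator. We also do not classify the continuous Condorcet domains that are not diverse; Theorem~\ref{thm:sharp} shows that they are at least as varied as median graphs.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

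[Arrow, 1963] K.~J. Arrow. \emph{Social Choice and Individual Values}. Wiley, second edition, 1963.

[Clearwater et al., 2015] A.~Clearwater, C.~Puppe, and A.~Slinko. Generalizing the single-crossing property on lines and trees to intermediate preferences on median graphs. In \emph{Proceedings of IJCAI}, 2015. arXiv:1505.06982.

[Danilov et al., 2012] V.~I. Danilov, A.~V. Karzanov, and G.~A. Koshevoy. Condorcet domains of tiling type. \emph{Discrete Applied Mathematics}, 160:933--940, 2012.

[Dasgupta and Maskin, 2008] P.~Dasgupta and E.~Maskin. On the robustness of majority rule. \emph{Journal of the European Economic Association}, 6:949--973, 2008.

[Demange, 2012] G.~Demange. Majority relation and median representative ordering. \emph{SERIEs}, 3:95--109, 2012.

[Galambos and Reiner, 2008] \'A.~Galambos and V.~Reiner. Acyclic sets of linear orders via the Bruhat orders. \emph{Social Choice and Welfare}, 30:245--264, 2008.

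[Gans and Smart, 1996] J.~S. Gans and M.~Smart. Majority voting with single-crossing preferences. \emph{Journal of Public Economics}, 59:219--237, 1996.

[Grandmont, 1978] J.-M. Grandmont. Intermediate preferences and the majority rule. \emph{Econometrica}, 46:317--330, 1978.

[Hurewicz and Wallman, 1941] W.~Hurewicz and H.~Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.

[Jackson and Yariv, 2015] M.~O. Jackson and L.~Yariv. Collective dynamic choice: the necessity of time inconsistency. \emph{American Economic Journal: Microeconomics}, 7(4):150--178, 2015.

[Kalai and Muller, 1977] E.~Kalai and E.~Muller. Characterization of domains admitting nondictatorial social welfare functions and nonmanipulable voting procedures. \emph{Journal of Economic Theory}, 16:457--469, 1977.

[Kalai et al., 1979] E.~Kalai, E.~Muller, and M.~A. Satterthwaite. Social welfare functions when preferences are convex, strictly monotonic, and continuous. \emph{Public Choice}, 34:87--97, 1979.

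[Kramer, 1973] G.~H. Kramer. On a class of equilibrium conditions for majority rule. \emph{Econometrica}, 41:285--297, 1973.

[Kung, 2015] F.-C. Kung. Sorting out single-crossing preferences on networks. \emph{Social Choice and Welfare}, 44:663--672, 2015.

[Le Breton and Weymark, 2011] M.~Le Breton and J.~A. Weymark. Arrovian social choice theory on economic domains. In \emph{Handbook of Social Choice and Welfare}, volume~2. Elsevier, 2011.

[McKelvey, 1979] R.~D. McKelvey. General conditions for global intransitivities in formal voting models. \emph{Econometrica}, 47:1085--1112, 1979.

[Menger, 1928] K.~Menger. Untersuchungen \"uber allgemeine Metrik. \emph{Mathematische Annalen}, 100:75--163, 1928.

[Mirrlees, 1971] J.~A. Mirrlees. An exploration in the theory of optimum income taxation. \emph{Review of Economic Studies}, 38:175--208, 1971.

[Mulder, 1978] H.~M. Mulder. The structure of median graphs. \emph{Discrete Mathematics}, 24:197--204, 1978.

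[Puppe and Slinko, 2019] C.~Puppe and A.~Slinko. Condorcet domains, median graphs and the single-crossing property. \emph{Economic Theory}, 67:285--318, 2019.

[Redekop, 1991] J.~Redekop. Social welfare functions on restricted economic domains. \emph{Journal of Economic Theory}, 53:396--427, 1991.

[Redekop, 1993] J.~Redekop. Social welfare functions on parametric domains. \emph{Social Choice and Welfare}, 10:127--148, 1993.

[Richmond and Richmond, 1997] B.~Richmond and T.~Richmond. Metric spaces in which all triangles are degenerate. \emph{American Mathematical Monthly}, 104:713--719, 1997.

[Roberts, 1977] K.~W.~S. Roberts. Voting over income tax schedules. \emph{Journal of Public Economics}, 8:329--340, 1977.

[Rothstein, 1991] P.~Rothstein. Representative voter theorems. \emph{Public Choice}, 72:193--212, 1991.

[Sen, 1966] A.~K. Sen. A possibility theorem on majority decisions. \emph{Econometrica}, 34:491--499, 1966.

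\endgroup

\end{document}
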